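\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\uphi}{\underline{\phi}}
\newcommand{\uU}{\underline{U}}
\newcommand{\uR}{\underline{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Identifying the Hidden Principal\\ in Bayesian Persuasion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an agent whose beliefs and tastes are steered by an unobserved principal, as in the models of \citet{HOT25}. Both parties have state-independent expected utilities, and steering has an unknown cost that does not depend on the menu. The analyst sees only the agent's choice frequencies on a dense collection of finite menus. We show that these frequencies identify the principal's utility, his prior and his entire preference over menus, unless a single steering strategy is optimal for him at every menu. For continuous choice rules, identification fails exactly when the rule is random expected utility, and then every utility fits. We also characterize the frequencies generated by costly delegation and by sequential costly persuasion, allowing the agent to break ties in any way.
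\end{abstract}

\section{Introduction}

A platform, a lobbyist or an employer can influence a decision by controlling what the decision maker knows and by working on what she wants. \citet{HOT25}, henceforth HOT, add the second instrument to the persuasion model of \citet{KG11}. They show how to elicit the costs of both instruments from the principal's preference over menus. Often, however, the principal is the party who cannot be observed. The analyst sees what the agent chooses and would like to know whose interest those choices serve.

In this paper, we show that the agent's choices answer this question. We observe how often she picks each act, on a dense collection of finite menus. We do not observe the state, the signal, her taste, or any choice of the principal. As in HOT, there are finitely many states and prizes (we assume at least three prizes), and all utilities are state-independent expected utilities. The principal chooses a joint distribution of the agent's belief and taste. Its cost is the same at every menu and is lower semi-continuous, but it has no prescribed form.

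Call the principal \emph{active} if no single distribution is optimal for him at all menus. Our main result is that \emph{an active principal is identified} (Theorems \ref{tri} and \ref{ident}). No other utility, combined with any cost function, generates the same frequencies. We give formulas for his utility, his prior and his preference over menus. Hence the primitive of HOT, and every cost that they elicit from it, can be recovered without observing the principal. The exception is necessary: if one distribution is used at all menus, a principal with any utility could have produced the data by having no other option. For continuous choice rules, this exception is exactly random expected utility (Corollary \ref{cont}).

One might expect only partial identification here. The cost is an unknown function on an infinite-dimensional space, and it seems able to absorb a small change in the principal's utility. Moreover, two principals with similar utilities usually want to push the agent in the same direction. We show that the effects of changing the menu satisfy integrability conditions that tie them to one utility. If these conditions hold for two utilities, the agent's distribution of beliefs and tastes cannot respond to smooth changes in the menu at all.

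HOT leave open the implications of their sequential model for stochastic choice. We give necessary and sufficient conditions for that model and for their more general costly delegation model, without requiring the agent to break ties in the principal's favor (Theorems \ref{del} and \ref{seq}). These two results rest on standard duality arguments. The main new argument is the one behind identification.

The closest earlier work is \citet{Jakobsen24}, who identifies the parameters of the standard persuasion model from the receiver's choices. There the technology is known: information is free, and the receiver has one fixed taste. We allow random and endogenous tastes and an unknown technology. \citet{Mensch25} tests for a hidden sender using state-dependent choice data and a known receiver utility. \citet{Ozbek26} solves a binary version of the sequential model.

We also borrow from work on single decision makers. Random expected utility is due to \citet{GP06}. \citet{Lu16} and \citet{Lin22} recover the value of menus from random choice under fixed and costly information, respectively. In those models, information serves the chooser's own utility, which can be read off her choices among lotteries. Here, the agent need never hold the principal's utility. Our first two axioms adapt the conditions of \citet{CD15} to a setting in which a choice reveals neither a posterior nor a taste. One step of our proof extends the uniqueness theorem of \citet{DL12} to acts.

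Section 2 describes the data and the models, and Section 3 states the axioms. Section 4 contains the characterization and identification results. Section 5 discusses their scope, and Section 6 concludes. All proofs are in the Appendix. They do not rely on the theorems of HOT.

\section{Framework and model}

We keep the environment of HOT and change what is observed.

\subsection*{Environment}

There is a set $X$ of $n\ge3$ prizes and a set $S$ of $k\ge1$ states. Let $\PP=\Delta(S)$ be the set of beliefs and $F$ the set of acts $f:S\to\Delta(X)$. A menu is a non-empty closed subset of $F$. We write $\mathbb{A}$ for the set of menus and $\mathbb{A}^c$ for the menus of constant acts. For $p\in\PP$, let $f^p=\sum_sp(s)f(s)$ and $A^p=\{f^p:f\in A\}\in\mathbb{A}^c$. Convergence of menus means Hausdorff convergence of their convex hulls. Probability measures carry the weak* topology, and $\ip{\psi}{\pi}=\int\psi\,d\pi$.

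Let $H=\{z\in\mathbb{R}^n:\sum_iz_i=0\}$. Its unit sphere $\VV$ is the set of normalized utilities, and we write $z(a)=z\cdot a$. We measure lotteries as deviations from the uniform lottery, which changes no utility level. Then $F$ is a convex body in the Euclidean space $E=H^S$, with the origin in its interior.

A \emph{type} of the agent is a pair $\theta=(p,v)\in\Theta=\PP\times\VV$. Her optimal acts are $m_\theta(A)=\arg\max_{f\in A}v(f^p)$. Note that $v(f^p)=(p\otimes v)\cdot f$, where $p\otimes v=(p(s)v)_{s\in S}\in E$.

Our primitive is a \emph{random choice rule} $\rho$. It assigns a distribution $\rho_A\in\Delta(A)$ to each $A\in\DD$, where $\DD$ is a collection of finite menus that is dense in $\mathbb{A}$. For example, $\DD$ may consist of all finite menus.

\subsection*{Steering the agent}

Given a prior $p_0$, a \emph{strategy} is a distribution $\pi\in\Delta(\Theta)$ whose mean belief is $p_0$. Let $\Delta_0(\Theta)$ be the set of strategies, and define $\Delta_0(\PP)$ likewise. We write $\pi_\PP$ for the marginal of $\pi$ on beliefs and $\pi_p$ for the conditional distribution of tastes.

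\paragraph*{Costly delegation:}
A \emph{principal} is a triple $(u,p_0,c)$, where $u\in\VV$ and the cost $c:\Delta_0(\Theta)\to[0,\infty]$ is lower semi-continuous (l.s.c.) and grounded, meaning that its minimum is zero. Let $\ophi_A(\theta)$ and $\uphi_A(\theta)$ be the maximum and the minimum of $u(f^p)$ over $f\in m_\theta(A)$. Define
\[
U(A)=\max_{\pi\in\Delta_0(\Theta)}\big[\ip{\ophi_A}{\pi}-c(\pi)\big],\qquad
\uU(A)=\sup_{\pi\in\Delta_0(\Theta)}\big[\ip{\uphi_A}{\pi}-c(\pi)\big].
\]
The function $U$ represents the costly delegation preference of HOT. The function $\uU$ is what the principal can secure however the agent breaks ties.

An \emph{explanation} of $\rho$ at $A\in\DD$ is a distribution $\gamma\in\Delta(A\times\Theta)$ such that its marginal on $A$ is $\rho_A$, its marginal $\pi^\gamma$ on $\Theta$ is a strategy, and $f\in m_\theta(A)$ almost surely. The set $\Gamma(A)$ of explanations is compact and convex. The principal's benefit is $b(\gamma)=\int u(f^p)\,d\gamma$. We say that $(u,p_0,c)$ \emph{represents} $\rho$ if every $A\in\DD$ has an explanation $\gamma$ with
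\begin{equation}\label{eq:rep}
b(\gamma)-c(\pi^\gamma)\ge\uU(A).
\end{equation}
This holds if the principal optimizes and the agent breaks ties in his favor, as in HOT. It also covers equilibria with other tie-breaking, in the spirit of \citet{LRS24}. Admitting these makes uniqueness a stronger conclusion.

\paragraph*{Sequential persuasion:}
The principal is \emph{sequential} if
\[
c(\pi)=c_\PP(\pi_\PP)+\int c_\VV(\pi_p)\,\pi_\PP(dp),
\]
where $c_\PP:\Delta_0(\PP)\to[0,\infty]$ and $c_\VV:\Delta(\VV)\to[0,\infty]$ are l.s.c.\ and grounded. He first pays for information and then pays to manage the bias. We take $c_\VV$ to be convex, as the canonical cost of HOT is.

\paragraph*{Active and passive principals:}
A principal is \emph{passive} if one strategy attains $U(A)$ for all $A\in\mathbb{A}$, and \emph{active} otherwise. The proof of Theorem \ref{ident} shows that he is passive exactly when $U$ is affine in mixtures of menus.

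For example, the sender of \citet{KG11} has zero cost for strategies that give the agent a fixed taste $v$, and infinite cost for all others. He is active if $v\ne\pm u$, $k\ge2$ and $p_0$ has full support. To see this, take a lottery $a$ with $v(a)>0$, and offer the $k$ bets that pay $a$ in one state and the uniform lottery otherwise. His payoff at belief $p$ is $u(a)\max_sp(s)$. Full disclosure is uniquely optimal if $u(a)>0$ and is not optimal if $u(a)<0$. Both signs are possible.

\subsection*{Revealed strategies}

A choice from a finite menu reveals only a set of types. This set shrinks as the menu approaches a smooth, strictly convex body.

Let $\HH$ be the space of functions $g:E\to\mathbb{R}$ that are positively homogeneous of degree one and differentiable away from the origin, with a gradient that is Lipschitz on the unit sphere. Let $h_K(y)=\max_{f\in K}y\cdot f$. We call a convex menu $K$ in the interior of $F$ \emph{smooth} if $h_K\in\HH$ and $h_K-\epsilon|\cdot|$ is convex for some $\epsilon>0$. Small ellipsoids are examples. Let $\KK$ be the set of smooth menus.

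In $K\in\KK$, type $\theta$ has the unique optimal act $f_K(\theta)=\nabla h_K(p\otimes v)$. We therefore write $\phi_K$ for $\ophi_K=\uphi_K$. The map $f_K$ is continuous. It is also one-to-one: $K$ is the sum of a convex set and a ball, so each boundary point has one normal direction, and the direction of $p\otimes v$ determines $(p,v)$.

A sequence $A_j\in\DD$ with $A_j\to K$ \emph{reveals} $\pi\in\Delta(\Theta)$ if $\rho_{A_j}$ converges to the image of $\pi$ under $f_K$. Let $\Pi(K)$ be the set of distributions revealed by such sequences. It depends only on $\rho$.

\section{Axioms}

The axioms are stated for a candidate utility $u$ and prior $p_0$. Section 4 shows how to find the candidates.

\subparagraph*{Obedience:}
The first axiom concerns only the agent.
\begin{itemize}
\item \textbf{Axiom 1.} [Obedience] $\Gamma(A)\ne\emptyset$ for every $A\in\DD$.
\end{itemize}
It says that her choices are optimal for some tastes and some beliefs that average to the prior. Under Axiom 1, each $\Pi(K)$ is a non-empty set of strategies (Lemma \ref{fine}).

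\subparagraph*{Cycles:}
Suppose that the principal kept the strategy he uses at $A$ and faced $B$ instead. His cost would not change, and he would gain at least
\[
G(A,B)=\min_{\gamma\in\Gamma(A)}\big[\ip{\uphi_B}{\pi^\gamma}-b(\gamma)\big].
\]
\begin{itemize}
\item \textbf{Axiom 2.} [No Surely Improving Cycles] If $A_1,\dots,A_m\in\DD$ and $A_{m+1}=A_1$, then $\sum_{i=1}^mG(A_i,A_{i+1})\le0$.
\end{itemize}
In a violation, rotating his strategies among the menus would benefit the principal under every explanation of the data.

\subparagraph*{Information cycles:}
In the sequential model, the principal can move an information structure to another menu and then manage the bias afresh. To evaluate this deviation, choose $\pi_t\in\Pi(tK)$ for $t\in(0,1]$, where $tK$ mixes $K$ with the uniform lottery. Define the \emph{revealed values}
\begin{equation}\label{eq:R}
R(K)=\int_0^1\ip{\phi_K}{\pi_t}\,dt,\qquad
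\overline{R}(A)=\limsup_{\KK\ni K\to A}R(K),\qquad
\uR(A)=\liminf_{\KK\ni K\to A}R(K).
\end{equation}
Under Axioms 1 and 2, these are well defined and do not depend on the choice of $\pi_t$, by Theorems \ref{del} and \ref{ident}(i). For $C\in\mathbb{A}^c$, the function $\uphi_C$ depends only on the taste. Let
\begin{align*}
\hat c_\VV(\lambda)&=\sup_{C\in\mathbb{A}^c}\big[\ip{\uphi_C}{\lambda}-\uR(C)\big],\\
J(\gamma,B)&=\int\uR(B^p)\,\pi^\gamma_\PP(dp)-\Big[b(\gamma)-\int\hat c_\VV(\pi^\gamma_p)\,\pi^\gamma_\PP(dp)\Big].
\end{align*}
Thus $J(\gamma,B)$ is the gain from carrying only the information in $\gamma$ to $B$.
\begin{itemize}
\item \textbf{Axiom 3.} [No Surely Improving Reassignment] If $A_1,\dots,A_m\in\DD$, and the weights $w_{ij}\ge0$ satisfy $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$, then
\[
\sum_i\ \min_{\gamma\in\Gamma(A_i)}\ \sum_{j:\,w_{ij}>0}w_{ij}J(\gamma,A_j)\le0.
\]
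\end{itemize}

\section{Analysis}

We first characterize the two models and then turn to identification.

\paragraph{Costly delegation:}
The general model has no implications beyond the first two axioms.

\begin{thm}\label{del}
A rule $\rho$ is represented by a principal with utility $u$ and prior $p_0$ if and only if it satisfies Axioms 1 and 2 for $(u,p_0)$.
\end{thm}

Axiom 2 allows a different explanation of $\rho_A$ in each cycle. The proof uses the density of $\DD$ to find one explanation that works for all cycles.

\paragraph{Sequential persuasion:}
The third axiom separates the cost into two layers.

\begin{thm}\label{seq}
A rule $\rho$ is represented by a sequential principal with utility $u$ and prior $p_0$ if and only if it satisfies Axioms 1--3 for $(u,p_0)$.
\end{thm}

\paragraph{Identification of the principal:}
Let $o(K,\pi)=\int f_K(\theta)^p\,\pi(d\theta)$ be the lottery over prizes that results from using $\pi$ at $K$. Take smooth menus $K_1,\dots,K_m$, with $K_{m+1}=K_1$, and $\pi_i\in\Pi(K_i)$. The \emph{net outcome} of this cycle is
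\[
\sum_{i=1}^m\big[o(K_{i+1},\pi_i)-o(K_i,\pi_i)\big]\in H.
\]
It is a change in prize probabilities that the principal could have had for free. Let $\CC$ be the closed convex cone generated by all net outcomes. This cone is computed from $\rho$ alone. Our central result is that it has only three possible shapes.

\begin{thm}\label{tri}
Let $\rho$ satisfy Axiom 1 for some prior. Then exactly one of the following holds:
\begin{itemize}
\item[(a)] $\CC=\{0\}$, and there is a strategy $\pi$ with $\Pi(K)=\{\pi\}$ for all $K\in\KK$;
\item[(b)] $\CC=\{x\in H:u(x)\le0\}$ for a unique $u\in\VV$;
\item[(c)] $\CC=H$.
\end{itemize}
\end{thm}

Revealed preference alone says that $u(x)\le0$ on $\CC$. That confines the principal's utility to a convex cone. Theorem \ref{tri} shows that this cone contains every normalized utility, exactly one, or none.

\begin{thm}\label{ident}
Let $(u,p_0,c)$ represent $\rho$.
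\begin{itemize}
\item[(i)] The prior $p_0$ is the mean belief of every revealed strategy. Moreover, $U=\overline{R}$ and $\uU=\uR$.
\item[(ii)] If the principal is active, then $\CC=\{x\in H:u(x)\le0\}$. Every principal who represents $\rho$ has the same utility $u$, prior $p_0$ and value function $U$.
\item[(iii)] If the principal is passive, then $\CC=\{0\}$. Among the rules he represents, there is one that is also represented, for each $u'\in\VV$, by a principal with utility $u'$.
\end{itemize}
\end{thm}

The idea of the proof is as follows. By the envelope argument, the derivative of $U$ along a perturbation of a smooth menu is the change in expected utility under the revealed strategy. A second utility would give a second convex function whose derivative comes from the same strategies. We show that this forces the curvature of $U$ along suitable perturbations to equal its curvature along a sequence of increasingly oscillatory ones. Those perturbations change the act chosen by each type less and less, so the common curvature is zero. Enough perturbations arise in this way to determine a strategy, and so the revealed strategy is the same at all smooth menus.

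\paragraph{Elicitation of costs:}
For an active principal, the analyst obtains $u$ as the outer normal of $\CC$ and then obtains $U$ from \eqref{eq:R}. The canonical costs of HOT are
\[
c^*_\PP(\tau)=\sup_{A\in\mathbb{A}}\Big[\int U(A^p)\,\tau(dp)-U(A)\Big],\qquad
c^*_\VV(\lambda)=\sup_{C\in\mathbb{A}^c}\big[\ip{\ophi_C}{\lambda}-U(C)\big]
\]
in the sequential model, and $c^*(\pi)=\sup_{A\in\mathbb{A}}[\ip{\ophi_A}{\pi}-U(A)]$ in the general one. They depend only on $u$ and $U$, so they too are determined by the agent's choices.

\paragraph{Random expected utility:}
Call $\rho$ a \emph{random expected utility} rule if there is one $\pi$ such that every $A\in\DD$ has an explanation with $\pi^\gamma=\pi$. Call $\rho$ \emph{continuous} if $A_j\to A$ in $\DD$ implies $\rho_{A_j}\to\rho_A$.

\begin{corr}\label{cont}
Let $\rho$ be continuous and represented by some principal. If $\rho$ is a random expected utility rule, then every $u\in\VV$ is the utility of a principal who represents it. Otherwise, exactly one is.
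\end{corr}

HOT point out that bias management can produce violations of the weak axiom of revealed preference and of independence. For continuous rules in the model, Corollary \ref{cont} shows that any departure from random expected utility guarantees identification.

\paragraph{Finitely many menus:}
Although $\CC$ is defined by limits, any given precision requires only finitely many menus.

\begin{corr}\label{finite}
Let an active principal with utility $u$ represent $\rho$, and let $\epsilon>0$. There is a finite set $\DD_\epsilon\subset\DD$ such that every principal $(u',p_0',c')$ who has an explanation satisfying \eqref{eq:rep} at each menu in $\DD_\epsilon$ has $|u'-u|<\epsilon$.
\end{corr}

\section{Discussion}

We discuss a single-person reading of the results, two variations, and the limits of the analysis.

\subsection{Self-regulation}

With one state, the model is the self-regulation model of \citet{MO18}. The principal and the agent are the same person, $u$ is her normative utility, and the tastes are her moods. Mihm and Ozbek elicit $u$ from choices between menus. Theorem \ref{ident} shows that, if she regulates herself actively, her random choices from menus already determine $u$. This is so even if she never chooses according to $u$. \citet{MNO20} pursue a related aim in a deterministic model of limited willpower.

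\subsection{Richer data and distorted beliefs}

Suppose that the analyst observes frequencies $\rho_A(f|s)$ conditional on the state, as in \citet{Mensch25}. An explanation should then also satisfy $\int_{\{f\}\times\Theta}p(s)\,d\gamma=p_0(s)\rho_A(f|s)$. The set $\Gamma(A)$ remains compact and convex, and Theorems \ref{del} and \ref{seq} hold with the same proofs.

Bayes plausibility plays no role in identifying $u$ and $U$. If the cost is defined on all of $\Delta(\Theta)$, as in a model of motivated beliefs, the same proofs identify both for an active principal.

\subsection{Limits of identification}

State independence cannot simply be dropped. Suppose that the state is always disclosed and that bias management has a separate cost in each state. Multiplying the principal's utility and cost in one state by a positive number then changes no choice.

We identify the canonical costs, and do not claim to identify $c$ itself. Different costs can yield the same $U$, as they do when menu preferences are observed. Finally, we assume exact frequencies. Corollary \ref{finite} gives no bound on the number or the size of the menus.

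\section{Conclusion}

We have characterized the random choices generated by costly delegation and by sequential persuasion. With state-independent utilities and a dense collection of menus, these choices identify every active principal. His preference over menus can therefore be derived from the behavior of the agent he influences, without knowing his means of influence. How many observations are needed to estimate that preference remains open.

\appendix
\section{Appendix}

We first collect some approximation results. We then prove a rigidity theorem, which contains the main argument, and derive the results in the text.

\subsection{Preliminaries}

For $g\in\HH$, let $\|g\|$ be the larger of $\sup|\nabla g|$ and the Lipschitz constant of $\nabla g$ on the unit sphere. We use the same norm for complex-valued functions and for homogeneous functions on $H$. The Hessian of a real $g\in\HH$ exists almost everywhere. At $y$, it annihilates $y$ and has norm at most $\|g\|/|y|$. The Hessian of $|\cdot|$ at $y$ is $1/|y|$ times the projection on $y^\perp$. Hence $g+\|g\|\,|\cdot|$ is convex. Identifying $K$ with $h_K$, it follows that $\KK$ is an open convex subset of $\HH$. We write $K+g$ for the menu with support function $h_K+g$.

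For $z\in H$, define a continuous function on $\Theta$ by
\[
D_zg(p,v)=\nabla g(p\otimes v)\cdot(p\otimes z).
\]
It is bilinear in $(z,g)$. Moreover, $\phi_K=D_uh_K$ and $z(o(K,\pi))=\ip{D_zh_K}{\pi}$.

We use three standard facts.
\begin{itemize}
\item[(F1)] If real numbers $a(x,y)$ have a non-positive sum along every cycle, there is a real function $W$ with $W(y)\ge W(x)+a(x,y)$ for all $x,y$. One takes the supremum of the sums along paths from a fixed point to $y$, as in \citet[Section 24]{Rock70}.
\item[(F2)] The function $\ophi_A(\theta)$ is bounded and jointly upper semi-continuous (u.s.c.) in $(A,\theta)$, and $\uphi_A(\theta)$ is bounded and jointly l.s.c. Hence $\uU$ is l.s.c. Since $c$ is l.s.c.\ on a compact set, $U$ is u.s.c.
\item[(F3)] If $c_\VV\ge0$ is convex and l.s.c., then so is $\pi\mapsto\int c_\VV(\pi_p)\,\pi_\PP(dp)$. Indeed, $c_\VV=\sup_i\ip{\psi_i}{\cdot}$ for a sequence of continuous functions $\psi_i$. By monotone convergence and regularity, the integral is the supremum of $\int\sum_{i\le m}\chi_i(p)\psi_i(v)\,d\pi$ over all $m$ and all continuous partitions of unity $(\chi_i)_{i\le m}$.
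\end{itemize}
By (F3), sequential costs are l.s.c., as the general model requires.

\begin{lemma}\label{fine}
Let $A_j\to K\in\KK$.
\begin{itemize}
\item[(i)] $\sup\{|f-f_K(\theta)|:\theta\in\Theta,\ f\in m_\theta(A_j)\}\to0$.
\item[(ii)] Suppose that $A_j\in\DD$ and that $\gamma_j$ is an explanation at $A_j$, for a prior that may depend on $j$. Then some subsequence of $(A_j)$ reveals a distribution. If $(A_j)$ reveals $\pi$, then $\pi^{\gamma_j}\to\pi$ and $\int f^p\,d\gamma_j\to o(K,\pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $f_j\in m_{\theta_j}(A_j)$ and $(f_j,\theta_j)\to(f,\theta)$ along a subsequence, then $f\in m_\theta(K)=\{f_K(\theta)\}$. Compactness and the continuity of $f_K$ give (i).

By (i), if $\pi^{\gamma_j}\to\pi'$ along a subsequence, then $\rho_{A_j}$ converges along it to the image of $\pi'$ under $f_K$. That image determines $\pi'$, because $f_K$ is a continuous injection on a compact space. Compactness of $\Delta(\Theta)$ gives the first two claims of (ii). The last follows from (i).
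\end{proof}

\begin{lemma}\label{approx}
Let $A\in\mathbb{A}$ and $u\in\VV$. There are smooth menus $K_j\to A$ and $L_j\to A$, and numbers $\epsilon_j\to0$, such that $\phi_{K_j}\ge\ophi_A-\epsilon_j$ and $\phi_{L_j}\le\uphi_A+\epsilon_j$. Consequently, for every principal,
\[
U(A)=\limsup_{\KK\ni K\to A}U(K),\qquad \uU(A)=\liminf_{\KK\ni K\to A}U(K).
\]
\end{lemma}

\begin{proof}
We enlarge each act by an amount that increases with its value to the principal. For $\epsilon\in(0,1)$, let
\[
A_\epsilon=\{f+d:\ f\in\mathrm{co}(A),\ d\in E,\ |d(s)|\le\epsilon(1+u(f(s)))\text{ for all }s\}.
\]
Since $|u(f(s))|\le1$, this is a compact convex set within $O(\epsilon)$ of $\mathrm{co}(A)$. Convex bodies whose support functions are $C^\infty$ away from the origin are dense \citep[Section 3.4]{Schneider14}. Let $L$ be the sum of such a body and a small ball, chosen within Hausdorff distance $\epsilon^2$ of $A_\epsilon$.

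Fix $\theta=(p,v)$, and let $y=p\otimes v$, so that $|y|\le1$. We have $h_{A_\epsilon}(y)\ge h_A(y)+\epsilon+\epsilon\ophi_A(\theta)$. The maximizer $x$ of $y$ on $L$ is within $\epsilon^2$ of some $f+d\in A_\epsilon$. Therefore
\[
h_{A_\epsilon}(y)-2\epsilon^2\le y\cdot(f+d)\le h_A(y)+\epsilon+\epsilon\,u(f^p).
\]
It follows that $u(f^p)\ge\ophi_A(\theta)-2\epsilon$, and so $u(x^p)\ge\ophi_A(\theta)-5\epsilon$. Scaling $L$ by a factor $1-O(\epsilon)$ puts it in the interior of $F$. Letting $\epsilon\to0$ gives the menus $K_j$. The same construction with $-u$ gives the menus $L_j$. The last claim follows from these bounds, (F2), and the equality of $U$ and $\uU$ on $\KK$.
\end{proof}

\subsection{A rigidity theorem}

In this subsection, $\Pi$ is any correspondence that assigns a non-empty subset of $\Delta(\Theta)$ to each $K\in\KK$. A \emph{potential} for $z\in\VV$ is a function $U_z:\KK\to\mathbb{R}$ such that
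\begin{equation}\label{eq:pot}
U_z(L)\ge U_z(K)+\ip{D_z(h_L-h_K)}{\pi}\qquad\text{for all }K,L\in\KK,\ \pi\in\Pi(K).
\end{equation}
A potential is convex, since it has a subgradient at every point. It also satisfies
\begin{equation}\label{eq:lip}
|U_z(L)-U_z(K)|\le\sup_\Theta|D_z(h_L-h_K)|.
\end{equation}

\begin{thm}\label{rigid}
Suppose that (i) some $u\in\VV$ has an affine potential, or (ii) two distinct $u,u'\in\VV$ have potentials. Then there is a $\pi$ with $\Pi(K)=\{\pi\}$ for all $K\in\KK$.
\end{thm}

Let $N$ be the space of continuous functions $\psi:\Theta\to\mathbb{C}$ for which $\ip{\psi}{\pi}$ is the same for all $\pi\in\bigcup_K\Pi(K)$. It is closed under conjugation. The next two lemmas produce elements of $N$.

\begin{lemma}\label{slope}
Let $U_z$ be a potential and let $g\in\HH$. If $t\mapsto U_z(K+tg)$ is affine near $t=0$ for every $K\in\KK$, then $D_zg\in N$.
\end{lemma}

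\begin{proof}
Take $K_0,K_1\in\KK$, and let $K_r=(1-r)K_0+rK_1$. Since $\KK$ is open and convex, there is an $\epsilon>0$ with $K_r+tg\in\KK$ for all $r\in[0,1]$ and $|t|\le\epsilon$. A locally affine function on an interval is affine, so on this rectangle $U_z(K_r+tg)=a(r)+t\sigma(r)$. The function $a$ is convex and Lipschitz, with constant $\ell$, say. By \eqref{eq:pot}, $\sigma(r)=\ip{D_zg}{\pi}$ for every $\pi\in\Pi(K_r)$.

Convexity at the midpoint of $(r,\pm\epsilon)$ and $(r',\mp\epsilon)$ gives
\[
\epsilon\,|\sigma(r)-\sigma(r')|\le a(r)+a(r')-2a\big(\tfrac{r+r'}2\big).
\]
Divide $[0,1]$ into $m$ equal intervals. On each, the right side is $1/(2m)$ times the difference between the average slopes of $a$ on its two halves. By convexity, these differences sum to at most $2\ell$. Thus $\epsilon|\sigma(1)-\sigma(0)|\le\ell/m$ for all $m$, and $\sigma(0)=\sigma(1)$.
\end{proof}

For the next lemma, suppose that linearly independent $u,u'\in\VV$ have potentials. Let $z_1,z_2$ be an orthonormal basis of their span $Z$, and put $D^\pm=D_{z_1}\pm iD_{z_2}$.

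\begin{lemma}\label{chain}
Let $g_0,g_1,\ldots\in\HH+i\HH$. Suppose that $\sup_j\|g_j\|<\infty$, that $D^+g_j$ and $D^-g_j$ converge uniformly to zero, and that
\[
D^+g_j-D^-g_{j+1}\in N\qquad\text{for all }j\ge0.
\]
Then $D^+g_0\in N$ and $D^-g_0\in N$.
\end{lemma}

\begin{proof}
Write $z_l=\alpha_lu+\alpha_l'u'$, and let $V_l=\alpha_lU_u+\alpha_l'U_{u'}$ for $l=1,2$. Put $\Phi=V_1+iV_2$.

Fix $K\in\KK$. Because the $g_j$ are bounded, there is a $\delta>0$, independent of $m$, such that
\[
K(a)=K+\sum_{j=0}^m(a_jg_j+\bar a_j\bar g_j)\in\KK
\qquad\text{whenever }a\in\mathbb{C}^{m+1}\text{ and }\sum_j|a_j|<\delta.
\]
View all functions of $K(a)$ as functions of $a$. Let $\partial_j=\partial/\partial a_j$ and $\bar\partial_j=\partial/\partial\bar a_j$, so that $\Delta_j=4\partial_j\bar\partial_j$ is the Laplacian in $a_j$.

The functions $U_u$ and $U_{u'}$ are Lipschitz in $a$. They are therefore differentiable almost everywhere, and their pointwise derivatives are their distributional derivatives. At a point where both are differentiable, take any $\pi\in\Pi(K(a))$. By \eqref{eq:pot}, $\partial_jU_z=\ip{D_zg_j}{\pi}$ for $z=u,u'$. Hence
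\[
\partial_j\Phi-\partial_{j+1}\bar\Phi=\ip{D^+g_j-D^-g_{j+1}}{\pi}\qquad(0\le j<m).
\]
By hypothesis, the right side is a constant. Its conjugate, $\bar\partial_j\bar\Phi-\bar\partial_{j+1}\Phi$, is then constant too. Apply $\bar\partial_j$ to the first expression and $\partial_{j+1}$ to the second, and add. The terms in $\bar\Phi$ cancel, leaving $\Delta_j\Phi=\Delta_{j+1}\Phi$ in the sense of distributions. Thus $\Delta_0\Phi=\Delta_m\Phi$. Taking real and imaginary parts and linear combinations gives
\begin{equation}\label{eq:ultra}
\Delta_0U_z=\Delta_mU_z\qquad(z=u,u').
\end{equation}
This is an ultrahyperbolic equation of the kind studied by \citet{John38}. It involves no derivatives in $a_1,\dots,a_{m-1}$, and $U_z$ is continuous. Testing against approximate identities in those variables shows that \eqref{eq:ultra} holds on the slice where they vanish.

On that slice, write $Q_m(x,y)$ for the value of $U_z$ at $a_0=x$ and $a_m=y$. Its domain $\{(x,y)\in\mathbb{C}^2:|x|+|y|<\delta\}$ does not depend on $m$. Let $Q(x)=U_z(K+xg_0+\bar x\bar g_0)$. By \eqref{eq:lip},
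\[
|Q_m(x,y)-Q(x)|\le2\delta\sup_\Theta|D_zg_m|\to0.
\]
Uniform limits preserve the distributional equation $\Delta_xQ_m=\Delta_yQ_m$. Since $Q$ does not depend on $y$, it is harmonic, and hence smooth by Weyl's lemma. It is also convex, so its Hessian is positive semi-definite with zero trace. Therefore $Q$ is affine.

As $K$ was arbitrary, Lemma \ref{slope} applies to the real and imaginary parts of $g_0$. We obtain $D_ug_0\in N$ and $D_{u'}g_0\in N$. The claim follows by linearity.
\end{proof}

\paragraph*{Test functions:}
We need two constructions. First, fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,\infty)$. For $y\in E$, let $\hat v(y)=\sum_sy(s)$ and $\hat p(y)(s)=y(s)\cdot\hat v(y)/|\hat v(y)|^2$. Given a real polynomial $\chi$ on $\mathbb{R}^S$ and a function $\xi$ on $H$, homogeneous of degree one with $\|\xi\|<\infty$, define
\[
[\chi,\xi](y)=\omega\big(|\hat v(y)|/|y|\big)\,\chi(\hat p(y))\,\xi(\hat v(y)),
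\]
with value zero where $\hat v(y)=0$. The cutoff removes the singularity, so the norm of $[\chi,\xi]$ is at most $C_\chi\|\xi\|$ for a constant $C_\chi$. For $p\in\PP$ and $v\in H\setminus\{0\}$, we have $[\chi,\xi](p\otimes v)=\chi(p)\xi(v)$. Hence
\begin{equation}\label{eq:prod}
D_z[\chi,\xi](p,v)=\chi(p)\,z\cdot\nabla\xi(v).
\end{equation}

Second, let $Y\ne\{0\}$ be a subspace of $H$, let $\eta$ be a smooth real function on its unit sphere, and let $\beta\in C_c^\infty(\mathbb{R})$. On $\mathbb{R}\times Y$, define
\begin{equation}\label{eq:Psi}
\Psi(x,w)=|w|\,\eta(w/|w|)\,\beta(x/|w|),\qquad\Psi(x,0)=0.
\end{equation}
This function is homogeneous of degree one and vanishes unless $|x|\le r_0|w|$, for some constant $r_0$. It is therefore smooth away from the origin. Its partial derivative $\Psi_x$ equals $\eta(w/|w|)\beta'(x/|w|)$ for $w\ne0$, and it is zero for $w=0\ne x$.

We will also use the following observation. A finite signed measure on $\mathbb{R}$ that annihilates $\beta'$ for every $\beta\in C_c^\infty(\mathbb{R})$ is a multiple of Lebesgue measure, and hence is zero.

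\begin{proof}[Proof of Theorem \ref{rigid}]
Let $\mu$ be the difference of any two elements of $\bigcup_K\Pi(K)$. We show that $\mu=0$.

\emph{Step 1: an affine potential.} Under (i), Lemma \ref{slope} gives $D_ug\in N$ for all $g\in\HH$. Write $v=xu+w$ with $w\in Y=u^\perp$, and take $g=[\chi,\Psi]$. By \eqref{eq:prod},
\[
\int_{w\ne0}\chi(p)\,\eta(w/|w|)\,\beta'(x/|w|)\,d\mu=0.
\]
So the image under $x/|w|$ of the measure $\chi\eta\,\mu$ on $\{w\ne0\}$ is zero. Now $(p,w/|w|,x/|w|)$ are coordinates on this set, and the products $\chi\eta$ span a dense set of continuous functions of the first two coordinates. Thus $\mu$ is concentrated on $\{v=\pm u\}$. The choices $\xi(v)=u\cdot v$ and $\xi(v)=|v|$ in \eqref{eq:prod} show that $\mu$ annihilates $\chi(p)$ and $\chi(p)\,u\cdot v$. Hence $\mu=0$. With one state, this step amounts to the uniqueness of the random Strotz distribution in \citet{DL12}.

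\emph{Step 2: opposite utilities.} Suppose that (ii) holds with $u'=-u$. Let $\pi\in\Pi(K)$ and $\pi'\in\Pi(L)$. By \eqref{eq:pot},
\[
\ip{D_u(h_L-h_K)}{\pi}\le U_u(L)-U_u(K)\le\ip{D_u(h_L-h_K)}{\pi'}.
\]
The potential for $-u$ gives the reverse inequality between the outer terms. So equality holds throughout, $U_u$ is affine, and Step 1 applies.

We may now assume that $u$ and $u'$ are linearly independent. Write $v=\zeta_1z_1+\zeta_2z_2+w$ with $w\in Y=Z^\perp$, and put $\zeta=\zeta_1+i\zeta_2$. Let $d^\pm=\partial/\partial\zeta_1\pm i\,\partial/\partial\zeta_2$. By \eqref{eq:prod}, $D^\pm[\chi,\xi]=\chi\,d^\pm\xi$.

\emph{Step 3: tastes outside the plane $Z$.} This step is void if $n=3$. Otherwise, take $\Psi$ as in \eqref{eq:Psi}, let $\ell_\alpha(\zeta)=\zeta_1\cos\alpha+\zeta_2\sin\alpha$, and define
\[
\xi_j(v)=\int_0^{2\pi}e^{ij\alpha}\,\Psi(\ell_\alpha(\zeta),w)\,d\alpha\qquad(j\in\mathbb{Z}).
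\]

We first bound these functions. Let $1/2\le|v|\le2$ and $w\ne0$. The derivatives of order $r\le2$ of the integrand are $O(|w|^{1-r})$. They vanish unless $|\ell_\alpha(\zeta)|\le r_0|w|$, and the set of such $\alpha$ has measure $O(|w|)$. The last bound is trivial if $|w|\ge1/4$, and otherwise it follows from $|\zeta|\ge1/4$. Hence the derivatives of order $r\le2$ of $\xi_j$ are $O(|w|^{2-r})$, uniformly in $j$.

It follows that $\xi_j$ is continuously differentiable away from the origin, with zero gradient on $Z$. Its second derivatives are uniformly bounded off $Z$ on the annulus. A segment either lies in $Z$ or meets it at most once, so $\sup_j\|\xi_j\|<\infty$. By the Riemann--Lebesgue lemma, $\nabla\xi_j\to0$ pointwise as $j\to\infty$. The convergence is uniform on $\VV$ by equicontinuity.

Since $d^\pm\ell_\alpha=e^{\pm i\alpha}$, for $w\ne0$ we have
\[
d^+\xi_j=\int_0^{2\pi}e^{i(j+1)\alpha}\,\Psi_x(\ell_\alpha(\zeta),w)\,d\alpha=d^-\xi_{j+2}.
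\]
Both $d^+\xi_j$ and $d^-\xi_{j+2}$ vanish for $w=0$. For each $j$, Lemma \ref{chain} therefore applies to $g_m=[\chi,\xi_{j+2m}]$ and gives $\chi\,d^+\xi_j\in N$. By Fubini's theorem, all Fourier coefficients of the continuous function
\[
\alpha\mapsto\int_{w\ne0}\chi(p)\,\eta(w/|w|)\,\beta'\big(\ell_\alpha(\zeta/|w|)\big)\,d\mu
\]
vanish. So this function is zero.

Let $\nu$ be the image under $\zeta/|w|$ of the measure $\chi\eta\,\mu$ on $\{w\ne0\}$. It is a finite signed measure on the plane. Since $\beta$ was arbitrary, its image under each $\ell_\alpha$ is zero. Its Fourier transform thus vanishes on every line through the origin, and $\nu=0$. As in Step 1, varying $\chi$ and $\eta$ shows that $\mu$ vanishes on $\{w\ne0\}$.

\emph{Step 4: tastes in the plane $Z$.} Step 3 applies to every difference $\mu$. So $N$ contains every continuous function that vanishes on $\{w=0\}$. Write $\zeta=re^{i\vartheta}$, and now define
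\[
\xi_j(v)=\omega(r/|v|)\,\frac{i^j\,re^{ij\vartheta}}{j^2-1}\qquad(j\ge2).
\]
Near $\VV$, the first derivatives of $\xi_j$ are $O(1/j)$ and the second derivatives are uniformly bounded. We have $d^\pm(re^{ij\vartheta})=(1\mp j)e^{i(j\pm1)\vartheta}$. Hence, on $\{w=0\}$,
\[
d^+\xi_j=-\frac{i^je^{i(j+1)\vartheta}}{j+1}=d^-\xi_{j+2},\qquad
d^-\xi_j=\frac{i^je^{i(j-1)\vartheta}}{j-1}.
\]
Lemma \ref{chain} again applies to $g_m=[\chi,\xi_{j+2m}]$, and it gives $\chi\,d^-\xi_j\in N$. Thus $\int\chi(p)e^{il\vartheta}\,d\mu=0$ for all $l\ge1$. Conjugation gives the same for $l\le-1$.

For $l=0$, take $g_0=[\chi,\zeta]$ and $g_m=0$ for $m\ge1$. Since $d^+\zeta=0$ and $d^-\zeta=2$, Lemma \ref{chain} gives $\chi\in N$. The functions $\chi(p)e^{il\vartheta}$ span a dense set of continuous functions on $\{w=0\}$. Therefore $\mu=0$.
\end{proof}

\subsection{Proofs of the results in the text}

The proof of Theorem \ref{seq} uses Theorem \ref{ident}(i), whose proof relies only on the preliminaries.

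\paragraph*{Proof of Theorem \ref{del}:}
\emph{[Necessity]:} Axiom 1 is immediate. Let $\gamma_A$ satisfy \eqref{eq:rep}, let $\pi^A$ be its strategy, and put $W(A)=b(\gamma_A)-c(\pi^A)$. Then
\[
W(B)\ge\uU(B)\ge\ip{\uphi_B}{\pi^A}-c(\pi^A)\ge W(A)+G(A,B).
\]
Summing along a cycle gives Axiom 2.

\emph{[Sufficiency]:} By (F1), there is a $W:\DD\to\mathbb{R}$ with $W(B)\ge W(A)+G(A,B)$. Let $A_j\in\DD$ converge to $K\in\KK$. By Lemma \ref{fine}(i), $G(A_i,A_j)\to0$ as $i,j\to\infty$. Hence $W(A_j)$ converges. Interleaving two sequences shows that the limit $\hat W(K)$ depends only on $K$.

Pass to the limit in the inequality for $W$, using Lemma \ref{fine}. For $A\in\DD$, $K,L\in\KK$ and $\pi\in\Pi(K)$, we obtain
\begin{align}
\hat W(L)&\ge\hat W(K)+\ip{\phi_L-\phi_K}{\pi},\label{eq:a}\\
\hat W(K)&\ge W(A)+G(A,K),\label{eq:b}\\
W(A)&\ge\hat W(K)+\inf_\Theta(\uphi_A-\phi_K).\label{eq:c}
\end{align}
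By \eqref{eq:a}, $\hat W$ is convex. On $\Delta_0(\Theta)$, define
\[
c(\pi)=\sup_{K\in\KK}\big[\ip{\phi_K}{\pi}-\hat W(K)\big].
\]
This function is l.s.c.\ and bounded below. By \eqref{eq:a}, it is finite at revealed strategies. After adding a constant to $W$, we may assume that it is grounded.

Fix $A\in\DD$. Inequality \eqref{eq:b} says that
\[
\sup_{K\in\KK}\ \min_{\gamma\in\Gamma(A)}\big[\ip{\phi_K}{\pi^\gamma}-\hat W(K)-b(\gamma)\big]\le-W(A).
\]
The bracket is concave in $K$. It is continuous and affine in $\gamma$, which ranges over a compact convex set. By the minimax theorem of \citet{Fan53}, the supremum and the minimum can be exchanged. So some $\gamma\in\Gamma(A)$ has $b(\gamma)-c(\pi^\gamma)\ge W(A)$.

It remains to show that $W(A)\ge\uU(A)$. Take $L_j$ and $\epsilon_j$ from Lemma \ref{approx}. By \eqref{eq:c}, every strategy $\pi$ satisfies
\[
W(A)\ge\hat W(L_j)-\epsilon_j\ge\ip{\phi_{L_j}}{\pi}-c(\pi)-\epsilon_j.
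\]
By (F2) and Fatou's lemma, $W(A)\ge\ip{\uphi_A}{\pi}-c(\pi)$, as required. \qed

\paragraph*{Proof of Theorem \ref{seq}:}
\emph{[Necessity]:} Axioms 1 and 2 follow from Theorem \ref{del}. By Theorem \ref{ident}(i), $\uR=\uU$. Since $c_\PP$ is grounded,
\[
\uU(C)=\sup_\lambda\big[\ip{\uphi_C}{\lambda}-c_\VV(\lambda)\big]\qquad(C\in\mathbb{A}^c).
\]
Thus $\hat c_\VV\le c_\VV$. For any menu $B$, this formula expresses $p\mapsto\uU(B^p)$ as a supremum of l.s.c.\ functions indexed by $\lambda$. By the Lindel\"of property, countably many $\lambda$ suffice. So for every $\epsilon>0$ there is a Borel choice of an $\epsilon$-optimal $\lambda$ at each $p$. Hence
\[
\uU(B)\ge\int\uU(B^p)\,\tau(dp)-c_\PP(\tau)\qquad\text{for all }\tau\in\Delta_0(\PP).
\]
With $\gamma_A$ and $W$ as in the necessity part of Theorem \ref{del}, we obtain
\[
J(\gamma_A,B)\le\uU(B)-b(\gamma_A)+c(\pi^A)\le W(B)-W(A).
\]
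Summing with the weights $w_{ij}$ gives Axiom 3.

\emph{[Sufficiency]:} By Theorem \ref{del}, some principal with utility $u$ and prior $p_0$ represents $\rho$. By Theorem \ref{ident}(i), $\uR$ is his function $\uU$. So $\uR$ is bounded and l.s.c., and $\uR(\{0\})=0$. The function $\hat c_\VV$ is therefore non-negative, as well as convex and l.s.c. It vanishes at the taste marginal of a strategy that is free for this principal. By (F3), each $J(\cdot,B)$ is convex, l.s.c.\ and bounded below on $\Gamma(A)$.

We claim that one can select $\gamma_A\in\Gamma(A)$ for all $A\in\DD$ so that $\sum_iJ(\gamma_{A_i},A_{i+1})\le0$ along every cycle. Since $\prod_A\Gamma(A)$ is compact, it suffices to consider finitely many cycles. Let $T_1,\dots,T_m$ be their sums, viewed as functions of the selection.

If these cannot all be made non-positive, compactness gives a $\delta>0$ with $\max_lT_l\ge\delta$ everywhere. The set of vectors in $\mathbb{R}^m$ that dominate some value of $(T_1,\dots,T_m)$ is then convex and disjoint from $(-\infty,\delta)^m$. Separation gives a probability vector $q$ with $\sum_lq_lT_l\ge\delta$ wherever all $T_l$ are finite. The $T_l$ are bounded below, so we can perturb $q$ to be strictly positive and obtain $\sum_lq_lT_l\ge\delta/2$ everywhere. Let $w_{ij}$ be the $q$-weighted number of steps from $A_i$ to $A_j$ in these cycles. These weights violate Axiom 3, which proves the claim.

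Cycles of length one show that the numbers $J(\gamma_A,B)$ are finite. By (F1), there is a $W$ with $W(B)\ge W(A)+J(\gamma_A,B)$. Define
\[
c_\PP(\tau)=\sup_{B\in\DD}\Big[\int\uR(B^p)\,\tau(dp)-W(B)\Big],
\]
and let $c$ be the sequential cost built from $c_\PP$ and $\hat c_\VV$. The inequality for $W$ gives $b(\gamma_A)-c(\pi^{\gamma_A})\ge W(A)$. In particular, $c_\PP$ is finite somewhere. It is l.s.c.\ and bounded below, so we may ground it by adding a constant to $W$. Finally, the definitions of $\hat c_\VV$ and $c_\PP$ give, for every strategy $\pi$,
\[
\ip{\uphi_A}{\pi}-\int\hat c_\VV(\pi_p)\,\pi_\PP(dp)\le\int\uR(A^p)\,\pi_\PP(dp)\le c_\PP(\pi_\PP)+W(A).
\]
So the principal $(u,p_0,c)$ has $\uU(A)\le W(A)$, and \eqref{eq:rep} holds. \qed

\paragraph*{Proof of Theorem \ref{tri}:}
Let $\CC^\circ=\{z\in H:z(x)\le0\text{ for all }x\in\CC\}$. If $z\in\CC^\circ\cap\VV$, then the numbers
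\[
a(K,L)=\sup_{\pi\in\Pi(K)}\ip{D_z(h_L-h_K)}{\pi}
\]
have a non-positive sum along every cycle. By (F1), $z$ has a potential.

If $\CC^\circ\cap\VV$ has two or more elements, Theorem \ref{rigid} gives a single revealed strategy. Every net outcome then telescopes to zero, so (a) holds. Otherwise $\CC^\circ$ is a ray or $\{0\}$. A closed convex cone equals its bipolar, so these cases give (b) and (c), respectively. \qed

\paragraph*{Proof of Theorem \ref{ident}:}
(i) Let $A_j\to K$ reveal $\pi$, and let $\gamma_j$ satisfy \eqref{eq:rep} at $A_j$. By Lemma \ref{fine}, $\pi^{\gamma_j}\to\pi$, so $\pi$ has mean belief $p_0$. The same lemma gives $b(\gamma_j)\to\ip{\phi_K}{\pi}$ and $\uU(A_j)\to U(K)$. Since $c$ is l.s.c., $\ip{\phi_K}{\pi}-c(\pi)\ge U(K)$. Thus every $\pi\in\Pi(K)$ is optimal at $K$.

It follows that $U$ is a potential for $u$, and so $u\in\CC^\circ$. The function $t\mapsto U(tK)$ is convex and Lipschitz on $[0,1]$. It vanishes at zero, and $\ip{\phi_K}{\pi_t}$ is a subgradient at $t$. Integrating gives $U(K)=R(K)$. Lemma \ref{approx} then gives $U=\overline{R}$ and $\uU=\uR$.

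Before turning to (ii) and (iii), we show that three statements are equivalent: the principal is passive; $U$ is affine in mixtures; and there is a single revealed strategy. The first implies the second because $\ophi_A$ is affine in $A$. The second implies the third by Theorem \ref{rigid}(i). If $\pi$ is the only revealed strategy, it is optimal at every smooth menu. Lemma \ref{approx}, (F2) and Fatou's lemma then give
\[
U(A)=\limsup_{\KK\ni K\to A}\ip{\phi_K}{\pi}-c(\pi)\le\ip{\ophi_A}{\pi}-c(\pi).
\]
So $\pi$ is optimal at every menu, and the principal is passive.

(ii) For an active principal, this equivalence rules out case (a) of Theorem \ref{tri}. Since $u\in\CC^\circ$, case (b) holds with normal $u$. The utility of any other representing principal also lies in $\CC^\circ$, so it equals $u$. By (i), his prior and his value function are the same as well.

(iii) For a passive principal there is a single revealed strategy $\pi$, so $\CC=\{0\}$. Consider the rule obtained by using $\pi$ at every menu and breaking ties in favor of $u$. He represents it, because $\pi$ is always optimal. Let $c'$ be zero at $\pi$ and infinite elsewhere. For any $u'$, the principal $(u',p_0,c')$ also represents this rule, since no tie-breaking gives him less than the least favorable one. \qed

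\paragraph*{Proof of Corollary \ref{cont}:}
If $\rho$ is a random expected utility rule, the cost $c'$ in the preceding proof works for every utility. By Theorem \ref{ident}(ii), it remains to show that a continuous rule represented by a passive principal is a random expected utility rule.

Let $\pi$ be the single revealed strategy, and let $A\in\DD$. Approximate $A$ by smooth menus, and approximate those by menus in $\DD$. By Lemma \ref{fine}, we obtain $A_j\to A$ in $\DD$ with explanations $\gamma_j$ such that $\pi^{\gamma_j}\to\pi$. By continuity, a limit point $\gamma$ of $(\gamma_j)$ in $\Delta(F\times\Theta)$ has marginals $\rho_A$ and $\pi$. Each $(f,\theta)$ in its support is a limit of pairs with $f_j\in m_{\theta_j}(A_j)$, so $f\in m_\theta(A)$. Thus $\gamma$ is an explanation at $A$ with $\pi^\gamma=\pi$. \qed

\paragraph*{Proof of Corollary \ref{finite}:}
By Theorem \ref{ident}(ii), every $z\in\VV\setminus\{u\}$ is strictly positive on some net outcome. By compactness, there are net outcomes $x_1,\dots,x_m$ and a $\delta>0$ such that $\max_lz(x_l)>\delta$ for all $z\in\VV$ with $|z-u|\ge\epsilon$.

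In the corresponding cycles, replace each pair $(K_i,\pi_i)$ by a term of a sequence that converges to $K_i$ and reveals $\pi_i$. Lemma \ref{fine} holds for arbitrary sequences of explanations and priors, so its convergence is uniform over them. Hence, if we take terms far enough along, the sum of the gains $G$ around the $l$th cycle is within $\delta$ of $z(x_l)$. This holds for every utility $z\in\VV$ and every prior for which these menus have explanations.

Let $\DD_\epsilon$ consist of the menus used. If $|u'-u|\ge\epsilon$, one of these cycles has a positive total gain for $(u',p_0')$. The necessity argument for Theorem \ref{del} uses only the menus in that cycle, so \eqref{eq:rep} must fail at one of them. \qed

\end{document}
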